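# Edge Density Estimation Near the Breakdown Point: a Statistical and Computational Study

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge probability of an Erdős–Rényi graph can be estimated as long as an adversary rewires a fraction $\varepsilon<1/2$ of the nodes. How the error must grow as the margin $\gamma=1-2\varepsilon$ vanishes has remained open. Known upper bounds scale as $\gamma^{-1}$ in exponential time and as $\gamma^{-4}$ in polynomial time, while the known lower bound does not grow at all. We show that the minimax error scales as $\sqrt{\log(1/\gamma)/\gamma}$, and we identify its exact constant. We then give a polynomial-time estimator whose error scales as $\gamma^{-1}$. No efficient estimator does better, up to a constant under the Kesten–Stigum conjecture, and up to subpolynomial factors under the planted clique conjecture. Finally, a repeated median of block means trades running time for accuracy between the two rates, and matches a low-degree lower bound up to logarithmic factors.

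## 1 Introduction

A robust estimator is judged both by the proportion of outliers it survives and by the accuracy it retains as that proportion is approached. For independent observations, efficient algorithms can be optimal on both counts. When estimating a mean under a covariance bound, the minimax error blows up as $(1-2\varepsilon)^{-1/2}$. Filtering achieves $(1-2\varepsilon)^{-1}$ (Zhu et al., 2022), and Chen, Sridharan and Steurer (2025) closed this gap in polynomial time.

Much less is known when observations are attached to *pairs* of individuals, so that one outlier affects the data of everybody else. The basic model is due to Acharya et al. (2022).

**Assumption 1.** A graph $G^\circ\sim\mathbb G(n,p)$ is drawn. An adversary sees it, selects $n_{\mathsf O}=\varepsilon n$ *outliers*, and modifies the pairs incident to them at will. We observe the resulting graph $G$.

We are interested in the range $1/4\le\varepsilon<1/2$, which is assumed throughout. We write $I$ for the set of inliers, and set
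$$m=|I|=n-n_{\mathsf O},\qquad k=m-n_{\mathsf O},\qquad \gamma=k/n=1-2\varepsilon,\qquad d=np .$$
Thus $k$ is the margin by which inliers outnumber outliers. The best efficient guarantee we know of is the following.

**Proposition 1** (Chen, Ding, Hua and Tiegel, 2025, Theorem 3.1). *Under Assumption 1, if $d\ge1$, a polynomial-time estimator satisfies $|\hat d-d|=O(\sqrt d/\gamma^{4})$ with probability $1-n^{-\Omega(1)}$.*

On dense graphs, the exhaustive search of Acharya et al. (2022) has error $O(\sqrt d/\gamma)$, and their lower bound is $\Omega(\sqrt d)$. Chen, Ding, Hua and Tiegel (2025) ask whether polynomial time, optimal error and optimal breakdown point can be achieved together. They answer positively, up to logarithms and with constants depending on $\gamma$. This leaves open both the optimal dependence on $\gamma$ and whether it can be reached efficiently.

We settle the first question unconditionally, and answer the second negatively under standard conjectures. To treat all densities at once, we measure the error by the Hellinger angle
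$$h(p,q)=\big|\arcsin\sqrt p-\arcsin\sqrt q\,\big|.$$
With $\sigma_p=\sqrt{p(1-p)}$, it satisfies $|p-q|\le2\sigma_p h(p,q)+h^2(p,q)$. We show that the optimal errors are of order
$$\sqrt{\frac{\log(e/\gamma)}{\gamma n}}\ \ \text{ without time constraint},\qquad\qquad \frac1{\gamma\sqrt n}\ \ \text{ in polynomial time},$$
both capped at $1$. In particular, consistent estimation is possible exactly when $k\gg\log n$, whereas efficient estimation requires a margin of about $\sqrt n$.

Section 2 presents the statistical results and Section 3 the computational ones. Appendix A compares the rates, and Appendix B contains all proofs.

**Related Works.** Robust and private density estimation for small $\varepsilon$ is studied by Chen et al. (2024). We do not address that regime. Our semidefinite program relaxes the spectral search of Acharya et al. (2022). Similar constraints on masked adjacency matrices appear in node-robust community detection (Liu and Moitra, 2022; Ding et al., 2023). Our hardness results build on the use of quietly planted structures against refutation algorithms (Bandeira et al., 2021; Bresler and Jiang, 2023). The tradeoff between time and accuracy resembles that of sparse PCA (Ding et al., 2024). To our knowledge, these phenomena had not been connected to the breakdown point.

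## 2 Statistical Guarantees Near the Breakdown Point

This section ignores computational constraints. We write $\mathrm{kl}(r,p)$ for the Kullback–Leibler divergence between Bernoulli laws, and call a block of nodes *sane* if it is contained in $I$.

### 2.1 Deviation Bounds for Block Medians

When $\varepsilon$ is close to $1/2$, only about a quarter of all pairs are sane, so an ordinary median over blocks fails. However, any set of $m$ nodes contains a sane block of size $2m-n=k$. Denoting by $\rho(T)$ the edge density of $G$ inside $T$, this suggests the max-min estimator
$$\hat p_{\mathrm{MM}}=\max_{|S|=m}\ \min_{T\subset S,\ |T|=k}\ \rho(T).$$

**Proposition 2.** *Suppose that Assumption 1 holds with $k\ge2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{kl}(\hat p_{\mathrm{MM}},p)\le\frac{2}{k-1}\Big(\log\frac e\gamma+\frac{\log(2/\delta)}{k}\Big).$$
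*In particular, $h(\hat p_{\mathrm{MM}},p)\le3\sqrt{\log(e/\gamma)/(\gamma n)}$ with probability at least $1-1/n$.*

The proof, in Appendix B.2, is an overlap argument of the kind used for resilience (Steinhardt et al., 2018).

Smaller blocks give a faster estimator, based on the repeated medians of Siegel (1982). Fix a block size $t$. For $j\notin U$, let $\rho(U,j)$ be the fraction of nodes of $U$ adjacent to $j$, and define
$$M(U)=\begin{cases}\operatorname{median}\big(\rho(U,j),\ j\notin U\big)&\text{if }|U|=t,\\ \operatorname{median}\big(M(U\cup\{j\}),\ j\notin U\big)&\text{if }|U|<t.\end{cases}$$
The estimator $\hat p_t=M(\emptyset)$ is computable in time $n^{t+O(1)}$.

**Proposition 3.** *Suppose that Assumption 1 holds and $1\le t\le k/2$. With probability at least $1-1/n$,*
$$h(\hat p_t,p)\le4\sqrt{\frac{\log(e/\gamma)}{t}} .$$

The proof is in Appendix B.3. The innermost median is handled by the binomial count of deviating sane blocks of Laforgue et al. (2021), applied uniformly over $U$. Every other median has a majority of sane arguments.

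### 2.2 Matching Lower Bounds

**Proposition 4.** *Let $p,q\in[0,1]$ satisfy*
$$h(p,q)\le\frac16\min\Big\{1,\sqrt{\frac{\log(e/\gamma)}{\gamma n}}\Big\}.$$
*For any estimator, there are a parameter in $\{p,q\}$ and an adversary for which the error is at least $h(p,q)/2$ with probability at least $1/4$.*

The adversary glues a sample of $\mathbb G(m,p)$ to a sample of $\mathbb G(m,q)$ along $k$ shared nodes, so that either half may be the set of inliers. It therefore suffices to couple the two graphs so that they have a large common induced subgraph. Appendix B.4 does this greedily.

A finer coupling gives the exact threshold, in terms of the Chernoff information
$$\mathrm{Ch}(p,q)=\min_{r\in[0,1]}\max\{\mathrm{kl}(r,p),\mathrm{kl}(r,q)\}.$$

**Theorem 1.** *Let $k\to\infty$ and $\gamma\to0$, and let $0\le p\le q\le3/4$ depend on $n$. Set*
$$\Theta=\frac{\gamma n\,\mathrm{Ch}(p,q)}{2\log(1/\gamma)}.$$
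*If $\liminf\Theta>1$, a test based on $\hat p_{\mathrm{MM}}$ distinguishes $p$ from $q$ with vanishing error against all adversaries. If $\limsup\Theta<1$, there are adversaries for which the two laws of $G$ are at total variation distance $o(1)$.*

**Corollary 1.** *Let $\gamma\to0$, $p\le1/2$ and $\gamma d/\log(1/\gamma)\to\infty$. Set*
$$r^*=2\sigma_p\sqrt{\frac{\log(1/\gamma)}{\gamma n}} .$$
*Then $|\hat p_{\mathrm{MM}}-p|\le(1+o(1))r^*$ with probability $1-o(1)$. Conversely, fix $\zeta\in(0,1)$. At $p$ or at $p+2(1-\zeta)r^*$, any estimator can be forced to err by at least $(1-\zeta)r^*$ with probability at least $1/2-o(1)$.*

Both are proved in Appendix B.5. We plant the same subgraph in both halves. The planting may well be detectable, but a transportation inequality shows that it can be concealed by rewiring $o(k)$ nodes. This combination of a second moment bound with concentration goes back to Frieze (1990), and our truncation follows Arias-Castro and Verzelen (2014).

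**Finite-sample breakdown.** The quantity $\log(e/\gamma)/k$ vanishes if and only if $k/\log n\to\infty$. By Propositions 2 and 4, this is exactly the condition for uniformly consistent estimation.

## 3 Computational Guarantees Near the Breakdown Point

### 3.1 A Polynomial-Time Estimator

Let $A$ be the adjacency matrix of $G$, $J$ the all-ones matrix, and $\circ$ the entrywise product. For a large enough absolute constant $C_1\ge3$, set $\lambda(q)=C_1(\sqrt n\,\sigma_q+1/\gamma)$. Let $v(q)$ be the maximum of $\operatorname{tr}Z$ over symmetric matrices $Z$, with diagonal $z$, such that
$$Z\succeq zz^\top,\qquad-\lambda(q)\operatorname{Diag}(z)\preceq Z\circ(A-qJ)\preceq\lambda(q)\operatorname{Diag}(z).\tag{1}$$

> **Algorithm 1.** For each $q\in\{0,1/n,\dots,1\}$, compute $v(q)$ to within $1/8$. Return a point $\hat p_{\mathrm{SDP}}$ with the largest computed value.

**Theorem 2.** *Algorithm 1 runs in polynomial time. Under Assumption 1, for every $p\in[0,1]$, with probability at least $1-2/n$,*
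$$h(\hat p_{\mathrm{SDP}},p)\le\frac{4\pi C_1}{\gamma\sqrt n}.$$

The proof is in Appendix B.6.

**Comparison with Proposition 1.** In terms of degrees, the error is $O(\sqrt d/\gamma+1/\gamma^2)$ instead of $O(\sqrt d/\gamma^4)$, and no lower bound on $d$ is required. The weights $\operatorname{Diag}(z)$ in (1) matter here. They make the noise proportional to the overlap between the solution and the inliers, however small that overlap is.

### 3.2 Computational Lower Bounds

We rely on two classical conjectures, both understood along any sequence of sizes $m\to\infty$. In the model $\mathrm{SBM}(m,c,a,b)$, nodes receive independent uniform labels in $\{1,\dots,c\}$. Two nodes are then joined with probability $a/m$ if their labels agree, and $b/m$ otherwise.

**Assumption 2** (Kesten–Stigum conjecture; Decelle et al., 2011). Fix $c\ge2$ and $a,b\ge0$, and let $\bar d=(a+(c-1)b)/c$. If $(a-b)^2<c^2\bar d$, no polynomial-time test distinguishes $\mathrm{SBM}(m,c,a,b)$ from $\mathbb G(m,\bar d/m)$ with vanishing error.

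**Assumption 3** (Planted clique conjecture). Fix $\zeta\in(0,1/2)$. When distinguishing $\mathbb G(m,1/2)$ from the same graph with a random planted clique of size $\lfloor m^{1/2-\zeta}\rfloor$, the two error probabilities of any polynomial-time test sum to at least $1-o(1)$.

**Theorem 3.** *The following hold for estimators required to work against all adversaries.*

*(i) Suppose that Assumption 2 holds. Fix a rational $\gamma\le1/8$ and $d\ge0$, and let $d'=(\sqrt d+1/(8\gamma))^2$. No polynomial-time estimator achieves*
$$h(\hat p,p)<\frac1{16\gamma\sqrt n}$$
*with probability $1-o(1)$ at both $p=d/n$ and $p=d'/n$.*

*(ii) Suppose that Assumption 3 holds. Let $k=o(n)$ be computable in time polynomial in $n$, and fix $\zeta\in(0,1/2)$. No polynomial-time estimator achieves*
$$h(\hat p,p)\le n^{-\zeta}\min\Big\{1,\frac1{\gamma\sqrt n}\Big\}$$
*with probability $2/3$ for all $p$ and all large $n$. If $k\le n^{1/2-\zeta}$, even $h(\hat p,p)<\pi/8$ is impossible.*

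The reduction, detailed in Appendix B.7, adds $n_{\mathsf O}$ nodes of density $p$ to a graph on $m$ nodes of density $q$. If that graph is purely random, the new nodes form a minority of outliers. If it hides $k$ nodes of density $p$, these join the new nodes and the majority changes sides.

The next bound is unconditional and covers intermediate densities, but applies only to low-degree polynomials (Hopkins and Steurer, 2017).

**Proposition 5.** *There is an absolute constant $c_0>0$ such that the following holds. Let $\gamma\le1/16$, $D\ge1$ and $p<q\le3/4$, with*
$$h(p,q)\le\frac{c_0}{\sqrt{\gamma^2n+D}} .$$
*There are a corruption $\mathbb Q$ of $\mathbb G(n,q)$, and a law $\mathbb P$ within total variation $e^{-k/4}$ of a corruption of $\mathbb G(n,p)$, such that*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\sqrt{\operatorname{Var}_{\mathbb Q}f}$$
*for every polynomial $f$ of degree at most $D$ in the edge indicators.*

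The proof is in Appendix B.8.

**Accuracy vs running time.** For $t\le\gamma n/2$, the better of Proposition 3 and Theorem 2 has error $O\big(\sqrt{\log(e/\gamma)/(\gamma^2n+t)}\big)$ in time $n^{t+O(1)}$. Under the usual heuristic that relates degree $t$ to time $n^{O(t)}$, Proposition 5 matches this whole curve up to logarithmic factors. For a small constant $\gamma$, it indicates that the minimax rate requires nearly exponential time.

## 4 Conclusion

We have determined the error of edge density estimation as the proportion of outlier nodes approaches one half, including its exact constant. Under standard conjectures, polynomial time costs an additional factor of $\gamma^{-1/2}$, up to logarithms. Pairwise data thus differ from independent data with bounded covariance, for which the breakdown point can be approached at no computational cost.

## References

- Acharya, Jain, Kamath, Suresh and Zhang (2022). Robust estimation for random graphs. *COLT*.
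- Arias-Castro and Verzelen (2014). Community detection in dense random networks. *Annals of Statistics*.
- Bandeira, Banks, Kunisky, Moore and Wein (2021). Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. *COLT*.
- Brennan, Bresler and Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
- Brennan, Bresler and Huleihel (2019). Universality of computational lower bounds for submatrix detection. *COLT*.
- Bresler and Jiang (2023). Detection-recovery and detection-refutation gaps via reductions from planted clique. *COLT*.
- Chen, Ding, Hua and Steurer (2024). Private edge density estimation for random graphs: optimal, efficient and robust. arXiv:2405.16663.
- Chen, Ding, Hua and Tiegel (2025). Improved robust estimation for Erdős–Rényi graphs: the sparse regime and optimal breakdown point. arXiv:2503.03923.
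- Chen, Sridharan and Steurer (2025). Outlier-robust mean estimation near the breakdown point via sum-of-squares. *SODA*.
- Decelle, Krzakala, Moore and Zdeborová (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Physical Review E*.
- Ding, d'Orsi, Hua and Steurer (2023). Reaching Kesten–Stigum threshold in the stochastic block model under node corruptions. *COLT*.
- Ding, Kunisky, Wein and Bandeira (2024). Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics*.
- Frieze (1990). On the independence number of random graphs. *Discrete Mathematics*.
- Hopkins and Steurer (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.
- Laforgue, Staerman and Clémençon (2021). Generalization bounds in the presence of outliers: a median-of-means study. *ICML*.
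- Le, Levina and Vershynin (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms*.
- Ma and Wu (2015). Computational barriers in minimax submatrix detection. *Annals of Statistics*.
- Marton (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*.
- Siegel (1982). Robust regression using repeated medians. *Biometrika*.
- Steinhardt, Charikar and Valiant (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.
- Zhu, Jiao and Steinhardt (2022). Robust estimation via generalized quasi-gradients. *Information and Inference*.

## A Summary: the Rates Obtained

The table gives the order of $|\hat d-d|/\sqrt d$ when $\max\{\log n,\gamma^{-2}\}\le d\le n/2$.

| | Previous work | This work |
|---|---|---|
| Lower bound | $1$ | $\sqrt{\log(e/\gamma)/\gamma}$ |
| Upper bound, unlimited time | $\gamma^{-1}$ | $\sqrt{\log(e/\gamma)/\gamma}$ |
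| Upper bound, polynomial time | $\gamma^{-4}$ | $\gamma^{-1}$ |
| Computational lower bound | none | $\gamma^{-1}$, in the senses of Section 3.2 |

## B Technical Proofs

### B.1 Preliminary Facts

Write $p=\sin^2a$ and $q=\sin^2b$ with $a,b\in[0,\pi/2]$, and let $h=h(p,q)=|a-b|$. Then
$$\cos h=\sqrt{pq}+\sqrt{(1-p)(1-q)},\qquad|p-q|=\sin(a+b)\sin h .$$
It follows that $h\ge\max\{|p-q|,|\sqrt p-\sqrt q|\}$ and $|p-q|\le(2\sigma_p+h)h$. By Jensen's inequality,
$$\mathrm{kl}(q,p)\ge-2\log\cos h\ge h^2.\tag{2}$$

Next, for $x>0$,
$$|p-q|\le x(\sigma_p+\sigma_q)+x^2\quad\Longrightarrow\quad h\le\pi x.\tag{3}$$
Indeed, $\sin(a+b)$ is at least both $\sin h$ and $\sigma_p+\sigma_q=\sin(a+b)\cos h$. For $p\ne q$, dividing by $\sin(a+b)$ gives $\sin h\le x+x^2/\sin h$, whence $\sin h\le2x$.

Finally, for $X\sim\mathrm{Bin}(N,p)$, Chernoff's bound reads
$$\mathbb P\{\mathrm{kl}(X/N,p)>\tau\}\le2e^{-N\tau}.\tag{4}$$
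We let $\mathcal I_\tau=\{r:\mathrm{kl}(r,p)\le\tau\}$, which is an interval. We also use $\binom nk\le(e/\gamma)^k$ and $k\log(e/\gamma)\ge\log(en)$.

### B.2 Proof of Proposition 2

Let $\tau$ be the claimed bound. By (4) and a union bound, with probability at least $1-\delta$ every set of $k$ nodes has density in $\mathcal I_\tau$ in $G^\circ$. Every sane block of size $k$ then has density in $\mathcal I_\tau$ in $G$.

Choosing $S=I$ shows that $\hat p_{\mathrm{MM}}\ge\min\mathcal I_\tau$. Every $S$ of size $m$ contains a sane block of size $k$, so $\hat p_{\mathrm{MM}}\le\max\mathcal I_\tau$. For $\delta=1/n$ we have $\tau\le8\log(e/\gamma)/k$, and (2) concludes. ∎

### B.3 Proof of Proposition 3

Let $L=\log(e/\gamma)$, $\tau=13L/t$ and $s=\lceil k/4\rceil$. For $|U|=t$, say that $j\notin U$ *deviates* if its fraction of neighbors in $U$, computed in $G^\circ$, lies outside $\mathcal I_\tau$. For fixed $U$ these events are independent, and each has probability at most $2e^{-13L}\le e^{-12L}$. Since $t,s\le k\le n/2$, the probability that some $U$ has $s$ deviating nodes is at most
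$$\binom nt\binom ns e^{-12Ls}\le e^{2kL-3kL}\le\frac1n .$$

Work outside this event, and let $U\subset I$ with $|U|=t$. More than $m-t-k/4\ge m-3k/4$ of the values $\rho(U,j)$ lie in $\mathcal I_\tau$. Fewer than $n_{\mathsf O}+k/4=m-3k/4$ do not. Hence $M(U)\in\mathcal I_\tau$.

If $U\subset I$ and $|U|<t$, the $m-|U|>n_{\mathsf O}$ inliers outside $U$ form a strict majority. By downward induction, $M(U)\in\mathcal I_\tau$ for every such $U$, including $U=\emptyset$. Apply (2). ∎

### B.4 Proof of Proposition 4

**Lemma 1 (Gluing).** *Suppose that $H\sim\mathbb G(m,p)$ and $H'\sim\mathbb G(m,q)$ can be coupled so that, with probability $\omega$, they have isomorphic induced subgraphs on $k$ nodes. Then there are corruptions of $\mathbb G(n,p)$ and $\mathbb G(n,q)$ at total variation distance at most $1-\omega$.*

*Proof.* On that event, identify the two subgraphs. This produces a graph on $2m-k=n$ nodes. Label its nodes by a uniformly random bijection to $[n]$ and call the result $G$. This induces an injection $\iota$ of the nodes of $H$ into $[n]$. Off the event, draw $\iota$ uniformly. In both cases $\iota$ is uniform given $(H,H')$, so it is independent of $H$.

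Completing $\iota(H)$ with independent $\mathrm{Ber}(p)$ pairs therefore gives $G^\circ\sim\mathbb G(n,p)$. On the event, $G$ agrees with $G^\circ$ on $m$ nodes. Off the event, set $G=G^\circ$. The conditional law of $G$ given $G^\circ$ is a valid adversary. The same construction applies to $H'$, and the two observed graphs coincide on the event. ∎

We build $H$ and $H'$ one node at a time, maintaining a set $T$ on which they agree. While $|T|<k$, the pairs joining the new node to $T$ are drawn in the two graphs from a maximal coupling. The node is added to $T$ if they coincide. All other pairs are drawn independently. Both graphs have the right marginal law.

Let $h=h(p,q)$. By the Hellinger bound on total variation, each such step succeeds with conditional probability at least $1-\sqrt{1-\cos^{2k}h}$. Since $\cos h\ge e^{-h^2}$ on $[0,1]$,
$$\cos^{2k}h\ge(\gamma/e)^{1/16}\ge\frac{4\gamma}{(1+\gamma)^2}.$$
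The last inequality holds at $\gamma=1/2$, and the ratio of its left side to its right side is decreasing on $(0,1/2]$.

Each step thus succeeds with probability at least $2\gamma/(1+\gamma)=k/m$. As $k$ is a median of $\mathrm{Bin}(m,k/m)$, the set $T$ reaches size $k$ with probability at least $1/2$. By Lemma 1 and the triangle inequality, the probabilities of an error of at least $h/2$ under $p$ and under $q$ sum to at least $1/2$. ∎

### B.5 Proofs of Theorem 1 and Corollary 1

We use the inequality of Marton (1986). If $P_0$ is a product law on $m$ coordinates, any law $P$ can be coupled with $P_0$ so that the expected number of differing coordinates is at most $\sqrt{m\,\mathrm{KL}(P\|P_0)/2}$.

**Lemma 2 (Planting).** *Fix $\zeta\in(0,1/4]$ and $R\ge1$. Let $\ell\to\infty$ and $L=\log(m/\ell)\to\infty$. Suppose that the likelihood ratio of $\mathrm{Ber}(r)$ to $\mathrm{Ber}(p)$ is at most $R$, and that*
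$$\alpha:=\mathrm{kl}(r,p)\le2(1-3\zeta)L/\ell .$$
*Then $F\sim\mathbb G(\ell,r)$ and $H\sim\mathbb G(m,p)$ can be coupled so that, with probability $1-o(1)$, deleting $o(\ell)$ nodes from $F$ leaves a copy of an induced subgraph of $H$.*

*Proof.* Let $P_0=\mathbb G(m,p)$. Obtain $H_1$ from a sample of $P_0$ by placing $F$ on a uniform set $K$ of $\ell$ nodes. For $T\subset[m]$, let $\Lambda_T$ be the product of the likelihood ratios of the pairs inside $T$.

There is $\beta=\beta(R)\ge1$ such that both $(u-1)^2$ and $Ru\log^2u$ are at most $\beta(u\log u-u+1)$ on $[0,R]$. Recall also that $e^x\le1+x+x^2e^{\max(x,0)}/2$. The likelihood ratio $u$ of one pair therefore satisfies
$$\mathbb E_0u^2\le e^{\beta\alpha},\qquad\mathbb E_0u^{1+s}\le e^{s\alpha+\beta s^2\alpha}\quad(0\le s\le1).\tag{5}$$

*Truncation.* Let $\mathcal E_K$ be the event that $\log\Lambda_T\le\binom{|T|}2\alpha+\ell L^{2/3}$ for all $T\subset K$. Apply Markov's inequality with (5) and $s=L^{-1/2}$. As $\binom\ell2\alpha\le\ell L$, the graph $H_1$ violates $\mathcal E_K$ with probability at most
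$$2^\ell\exp(\beta\ell-\ell L^{1/6})=o(1).$$
Let $P$ be the law of $H_1$ given $\mathcal E_K$. Its density with respect to $P_0$ is $(1+o(1))\,\mathbb E_K[\Lambda_K\mathbf 1_{\mathcal E_K}]$.

*Second moment.* Let $K'$ be an independent copy of $K$, and $Y=|K\cap K'|$. Keep only the constraint on $T=K\cap K'$, and integrate out the pairs that are not inside $T$. This gives $\mathbb E_0(dP/dP_0)^2\le(1+o(1))\,\mathbb E\,\psi(Y)$, where
$$\log\psi(j)=\min\Big\{\beta\binom j2\alpha,\ \binom j2\alpha+\ell L^{2/3}\Big\}.$$
Note that $\binom j2\alpha\le(1-3\zeta)Lj^2/\ell$. We distinguish two ranges, for $L$ large.

If $j\le\ell/L^2$, then $\psi(j)\le e^{\beta j/L}$. By comparison with sampling with replacement,
$$\mathbb E\,e^{\beta Y/L}\le\exp\Big(\frac{\ell^2}m\big(e^{\beta/L}-1\big)\Big)=e^{o(\ell^2/m)} .$$

If $j>\ell/L^2$, then $\psi(j)\le e^{(1-2\zeta)Lj}$. This follows from the first term of the minimum when $j\le\ell/(2\beta)$, and from the second otherwise. Moreover,
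$$\mathbb P\{Y=j\}\le\binom\ell j\Big(\frac\ell m\Big)^j\le(eL^2)^je^{-Lj}\le e^{-(1-\zeta)Lj}.$$
This range contributes at most $\sum_{j\ge1}e^{-\zeta Lj}=o(1)$.

Altogether, $\mathrm{KL}(P\|P_0)\le\log\mathbb E_0(dP/dP_0)^2=o(1+\ell^2/m)$.

*Transportation.* If $\ell^2\le m$, Pinsker's inequality couples $P$ and $P_0$ so that the graphs coincide with probability $1-o(1)$. Otherwise, view $P_0$ as a product law whose $i$-th coordinate lists the pairs joining $i$ to earlier nodes. By the inequalities of Marton and Markov, some coupling has $o(\ell)$ differing coordinates with probability $1-o(1)$. The two graphs agree once the corresponding nodes are deleted. Since the law of $H_1$ is within $o(1)$ of $P$, the lemma follows. ∎

**Upper bound.** Proposition 2 with $\delta=2e^{-k}$ bounds the divergence by some $\tau=(2+o(1))\log(1/\gamma)/k$. If $\liminf\Theta>1$, then eventually $\tau<\mathrm{Ch}(p,q)$, so no value is within divergence $\tau$ of both $p$ and $q$. Declare $p$ if and only if $\mathrm{kl}(\hat p_{\mathrm{MM}},p)\le\tau$.

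**Lower bound.** Let $r\in[p,q]$ attain $\mathrm{Ch}(p,q)$. If $p=0$ then $r=0$, and we read $r/p$ as $1$. Passing to subsequences, either $r/p$ is bounded or it tends to infinity.

In the latter case, $r\log(r/p)-r\le\mathrm{kl}(r,p)\le\mathrm{Ch}(p,q)\le\mathrm{kl}(0,q)\le2q$, so $r=o(q)$. Since $\mathrm{kl}(0,q)\ge q$,
$$\mathrm{kl}(r,q)\ge(1-r)\,\mathrm{kl}(0,q)-r\log\frac{eq}r=(1-o(1))\,\mathrm{kl}(0,q)\ge(1-o(1))\,\mathrm{kl}(p,q).$$
We then replace $r$ by $p$.

In both cases, $\mathrm{Ber}(r)$ has bounded likelihood ratios to $\mathrm{Ber}(p)$ and $\mathrm{Ber}(q)$, and both divergences are at most $(1+o(1))\,\mathrm{Ch}(p,q)$. Take $\ell=\lceil(1+\zeta)k\rceil$, so that $\log(m/\ell)\sim\log(1/\gamma)$. As $\limsup\Theta<1$, Lemma 2 applies to both $p$ and $q$ for a small enough constant $\zeta$.

Draw $F$ once, and then draw $H$ and $H'$ from the two couplings given $F$. With probability $1-o(1)$ they share an induced subgraph on $\ell-o(\ell)\ge k$ nodes. Lemma 1 concludes. ∎

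**Corollary 1.** The assumptions give $k\to\infty$ and $r^*=o(p)$. For any $x,y$ within $O(r^*)$ of $p$, we thus have $\mathrm{kl}(x,y)=(1+o(1))(x-y)^2/(2\sigma_p^2)$. The first claim follows from the value of $\tau$ above. For $q=p+2(1-\zeta)r^*$, the midpoint of $[p,q]$ shows that $\limsup\Theta\le(1-\zeta)^2$, and Theorem 1 gives the second claim. ∎

### B.6 Proof of Theorem 2

We use the following case of the main theorem of Le et al. (2017). Let $A^\circ$ be the adjacency matrix of $\mathbb G(n,p)$, with $d=np\ge1$. With probability at least $1-1/n$, the following holds for every set of at most $10n/d$ nodes. If deleting all edges incident to this set leaves a graph with matrix $A'$ and maximum degree $d'$, then
$$\|A'-\mathbb EA^\circ\|\le C_0(\sqrt d+\sqrt{d'}),$$
where $C_0$ is an absolute constant. Below, a subscript denotes a principal submatrix.

**Lemma 3.** *With probability at least $1-2/n$, some set $R_0$ of at least $n-k/4$ nodes satisfies $\|(A^\circ-pJ)_{R_0}\|\le\lambda(p)/3$.*

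*Proof.* Passing to the complement graph changes this norm by at most $1$, so we may assume $p\le1/2$. Then $d\le2n\sigma_p^2$. Let $\Delta=d+4/\gamma$ and $s=\lceil n/\Delta\rceil$.

If $s$ nodes have degree above $12\Delta$, more than $6s\Delta$ edges meet them. For a fixed set of $s$ nodes, this number of edges is binomial with mean at most $s\Delta$. By Chernoff's bound, the event therefore has probability at most
$$\binom ns2^{-6s\Delta}\le(e\Delta)^se^{-4s\Delta}\le e^{-3n}.$$
Otherwise, fewer than $n/\Delta\le\min\{k/4,n/d\}$ nodes have degree above $12\Delta$. Let $R_0$ consist of all other nodes.

If $d\ge1$, the cited theorem bounds the norm by $C_0(\sqrt d+\sqrt{12\Delta})+1$. If $d<1$, the norm is at most $12\Delta+d\le61/\gamma$. Both bounds are $O(\sqrt n\,\sigma_p+1/\gamma)$, so it suffices to take $C_1$ large. ∎

Work on this event and let $R=R_0\cap I$. Then $|R|\ge m-k/4$ and $\|(A-pJ)_R\|\le\lambda(p)/3$.

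**Some grid point has a large value.** Let $q_0$ be a grid point within $1/n$ of $p$. Then $\sqrt n\,\sigma_p\le\sqrt n\,\sigma_{q_0}+1$, so $\lambda(p)\le2\lambda(q_0)$ and
$$\|(A-q_0J)_R\|\le\lambda(p)/3+1\le\lambda(q_0).$$
Hence $\mathbf 1_R\mathbf 1_R^\top$ satisfies (1) at $q_0$. Writing $q=\hat p_{\mathrm{SDP}}$, we get $v(q)\ge|R|-1/4\ge m-k/2$.

**A large value forces accuracy.** Let $Z$ be optimal at $q$. The constraint $Z\succeq zz^\top$ gives $0\le z_i\le1$, so that
$$s:=\sum_{i\in R}z_i\ge m-\frac k2-(n-|R|)\ge\frac k4 .$$
It also gives $Z_R\succeq0$ and $\mathbf 1_R^\top Z\mathbf 1_R\ge s^2$. Therefore,
$$|q-p|\,s^2\le\big|\mathbf 1_R^\top\big(Z\circ(A-qJ)\big)\mathbf 1_R\big|+\big|\langle Z_R,(A-pJ)_R\rangle\big|\le\big(\lambda(q)+\lambda(p)\big)s .$$
With $x=4C_1/(\gamma\sqrt n)$, this yields $|q-p|\le x(\sigma_p+\sigma_q)+x^2$, and (3) gives the bound.

**Running time.** By a Schur complement, (1) is a semidefinite program. Its feasible set is bounded and contains a ball of radius $n^{-O(1)}$ around $\mathrm{Id}/(2n)$. The ellipsoid method thus approximates $v(q)$ in polynomial time. ∎

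### B.7 Proof of Theorem 3

Say that a random graph $H$ on $m$ nodes *hides* $p$ if there is a random set $K$ of $k$ nodes such that, given $K$, the subgraph induced on $K$ has law $\mathbb G(k,p)$. Let $\mathrm{Pad}_p(H)$ be obtained by adding $n_{\mathsf O}$ nodes, every new pair being an independent $\mathrm{Ber}(p)$.

**Lemma 4 (Padding).** *If $H\sim\mathbb G(m,q)$, then $\mathrm{Pad}_p(H)$ satisfies Assumption 1 with parameter $q$. If $H$ hides $p$, it satisfies Assumption 1 with parameter $p$.*

*Proof.* In the first case, let $I$ be the nodes of $H$. In the second, let $I$ consist of $K$ and the new nodes, which makes $k+n_{\mathsf O}=m$ nodes. Given $I$, the subgraph on $I$ is Erdős–Rényi with the stated parameter. Completing it with independent pairs defines $G^\circ$. ∎

An estimator with error below $h(p,q)/2$ therefore distinguishes $\mathbb G(m,q)$ from any graph that hides $p$.

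**Proof of (i).** Let $p=d/n$, $q=d'/n$ and $c=\lfloor1/(2\gamma)\rfloor$, so that $c-1\ge1/(4\gamma)$. Set
$$a=mp,\qquad\bar d=mq,\qquad b=\frac{c\bar d-a}{c-1}.$$
These do not depend on $n$. The largest community of $\mathrm{SBM}(m,c,a,b)$ has at least $m/c\ge k$ nodes, so this graph hides $p$. Furthermore,
$$\frac{(a-b)^2}{c^2\bar d}=\frac{(\bar d-a)^2}{(c-1)^2\bar d}\le\frac{4(\sqrt{\bar d}-\sqrt a)^2}{(c-1)^2}=\frac{m/n}{16\gamma^2(c-1)^2}<1 .$$
Since $h(p,q)\ge\sqrt q-\sqrt p=1/(8\gamma\sqrt n)$, the estimator would contradict Assumption 2. ∎

**Proof of (ii).** Take a planted clique instance on $m$ nodes, whose clique $Q$, if present, has size $\kappa=\lfloor m^{(1-\zeta)/2}\rfloor$. If $k\le\kappa$, the planted graph hides $p=1$, and $h(1,1/2)=\pi/4$. This case includes $k\le n^{1/2-\zeta}$ for large $n$.

Suppose now that $k>\kappa$. We spread the clique over $k$ nodes in three steps, using devices of Ma and Wu (2015) and Brennan et al. (2018, 2019).

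*Step 1: filling the diagonal.* Draw a uniform subset $U\subset[m]$. Form a symmetric binary matrix $X$ by keeping the pairs inside $U$, redrawing all other pairs as fair coins, and setting $X_{ii}=\mathbf 1\{i\in U\}$. Without a clique, the entries $X_{ij}$, $i\le j$, are independent fair coins.

With a clique, let $Q'=Q\cap U$. Given $Q'$, the set $U\setminus Q'$ is an exchangeable subset of $[m]\setminus Q'$ whose size has law $\mathrm{Bin}(m-\kappa,1/2)$. This law is within $O(\kappa/\sqrt m)=o(1)$ of $\mathrm{Bin}(m-|Q'|,1/2)$. Up to $o(1)$ in total variation, $X$ thus equals $1$ on $Q'\times Q'$ and consists of independent fair coins elsewhere.

*Step 2: passing to Gaussians.* Let $\mu=1/\log n$, let $\varphi_\mu$ be the density of $\mathcal N(\mu,1)$, and set
$$E=\{x:|x-\mu/2|\le(\log2)/\mu\}.$$
Let $f_1=\varphi_\mu$ on $E$ and $f_1=\varphi_0$ elsewhere, and let $f_0=2\varphi_0-f_1$. By symmetry about $\mu/2$, $f_1$ integrates to $1$. Since $\varphi_\mu\le2\varphi_0$ on $E$, $f_0$ is a density too. Both can be sampled by rejection from $\varphi_0$, and $f_1$ is within $n^{-\omega(1)}$ of $\varphi_\mu$ in total variation.

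Replace each $X_{ij}$, $i\le j$, by a draw from $f_{X_{ij}}$, and add an independent $\mathcal N(0,1)$ to each diagonal entry. Without a clique, the result is a matrix $W$ from the Gaussian orthogonal ensemble. With a clique, it is within $o(1)$ of $W+\mu\mathbf 1_{Q'}\mathbf 1_{Q'}^\top$, with $W$ independent of $Q'$.

*Step 3: rotating.* Let $B$ be the smallest power of two with $B\ge8k/\kappa$, so that $\kappa B\le16k=o(m)$. Let $O$ be block diagonal, with $\lfloor m/B\rfloor$ normalized Sylvester–Hadamard blocks of size $B$ and the identity on the remaining coordinates. Conjugate the matrix by $O$, and let $H$ have an edge wherever an off-diagonal entry is positive. By orthogonal invariance, $H\sim\mathbb G(m,1/2)$ when there is no clique.

With a clique, the rotated matrix is within $o(1)$ of $W+\mu ww^\top$, where $w=O\mathbf 1_{Q'}$. The expected number of nodes of $Q$ that share a block, or lie in no block, is $O(\kappa^2B/m)=o(\kappa)$. With probability $1-o(1)$, at least $\kappa/4$ blocks therefore contain exactly one node of $Q'$. In each of them, at least $B/2$ coordinates of $w$ equal $B^{-1/2}$. This gives at least $\kappa B/8\ge k$ such coordinates.

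Hence $H$ is within $o(1)$ of a graph that hides $p=\Phi(\mu/B)$, where $\Phi$ is the standard normal distribution function. Working with polynomially many bits of precision changes all these laws by $o(1)$. Finally, for large $n$,
$$h(p,1/2)\ge p-\frac12\ge\frac\mu{5B}\ge\frac{\kappa}{80\,k\log n}>\frac{2n^{-\zeta}}{\gamma\sqrt n}.$$
By Lemma 4, the estimator would detect the clique with both error probabilities at most $1/3+o(1)$, contradicting Assumption 3. ∎

### B.8 Proof of Proposition 5

Let $\nu=2k/m\le4\gamma\le1/4$ and $\nu'=\nu/(1-\nu)\le1/3$. Draw independent $\xi_1,\dots,\xi_m$, equal to $1$ with probability $\nu$ and to $-\nu'$ otherwise. Given $\xi$, join $i$ and $j$ independently with probability
$$q-(q-p)\xi_i\xi_j\in[p,4q/3].$$
Call this law $P_1$, and let $P_0=\mathbb G(m,q)$. At least $k$ of the $\xi_i$ equal $1$, except with probability $e^{-k/4}$. Thus $P_1$ is within $e^{-k/4}$ of a law that hides $p$.

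Let $\mathbb P$ and $\mathbb Q$ be the images of $P_1$ and $P_0$ under $\mathrm{Pad}_p$. By Lemma 4, they have the required form. Averaging $f$ over the padding preserves both means and increases neither the degree nor the variance. It is therefore enough to compare $P_1$ with $P_0$.

The polynomials $\chi_F=\prod_{ij\in F}(A_{ij}-q)/\sigma_q$, indexed by sets $F$ of pairs, are orthonormal under $P_0$. By Cauchy–Schwarz, it suffices to show that
$$\Sigma:=\sum_{1\le|F|\le D}(\mathbb E_1\chi_F)^2\le1 .$$
We have $\mathbb E_1\chi_F=(-\theta)^{|F|}\,\mathbb E\prod_{ij\in F}\xi_i\xi_j$, where
$$\theta=\frac{q-p}{\sigma_q}\le\frac{2\sqrt q\,h(p,q)}{\sigma_q}\le4h(p,q).$$

Let $\xi'$ be an independent copy of $\xi$. Expanding $\mathbb E\langle\xi,\xi'\rangle^{2j}$ gives a sum of squares, in which $(\mathbb E\prod_{il\in F}\xi_i\xi_l)^2$ appears at least $j!$ times for each $F$ of size $j$. The variables $\xi_i\xi_i'$ are independent, centered and bounded by $1$, with total variance $m\nu'^2\le29\gamma^2n$. Bernstein's inequality then gives $\mathbb E\langle\xi,\xi'\rangle^{2j}\le\big(Cj(\gamma^2n+j)\big)^j$ for an absolute constant $C$. Hence
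$$\Sigma\le\sum_{j=1}^D\frac{\theta^{2j}}{j!}\,\mathbb E\langle\xi,\xi'\rangle^{2j}\le\sum_{j=1}^D\big(eC\theta^2(\gamma^2n+D)\big)^j\le\sum_{j\ge1}(16eCc_0^2)^j,$$
which is at most $1$ for $c_0$ small enough. ∎
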